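# When Votes and Averages Disagree: Resolving Yang's Conjecture on Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation over many data splits can choose between two learning procedures in two ways: by averaging the validation errors, or by giving each split one vote. Yang (2007) conjectured that one rule consistently selects the better procedure whenever the other does. We disprove both implications, and we determine when the conjecture holds for stable procedures with nonparametric rates. For such procedures, with estimation error of order $r$ and a polynomially growing validation size $k$, averaging is always consistent. Voting has a sharp threshold at $k\asymp 1/r$, with a constant determined by the skewness of the noise. Below this threshold it selects the worse procedure with probability tending to one. This already happens when least squares is compared with a kernel smoother. For noise independent of the covariate, the two rules are equivalent over this class if and only if every odd moment of the noise vanishes. In the opposite direction, we give an example with Gaussian noise in which voting is consistent, while averaging selects a procedure whose loss is larger on every training sample. With long validation sets, a uniform integrability condition on the better procedure alone rules out this failure.

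## 1 Introduction

Cross-validation is a standard tool for choosing among linear models (Shao, 1993), classifiers (Yang, 2006), regression procedures (Yang, 2007), and model selection methods (Zhang and Yang, 2015). A sample of size $n$ is divided into $m$ training points and $k$ validation points. The candidates are fitted on the first part and scored on the second. A basic requirement is *selection consistency*: the better candidate should be chosen with probability tending to one.

In practice the data are split many times, and the results must be combined. Cross-validation with averaging (CV-a) compares the average validation errors. Cross-validation with voting (CV-v) records only the winner of each split and follows the majority (Yang, 2006, 2007; Zhan and Yang, 2022). The two rules can disagree on a given sample. If three splits favor the first candidate by margins $1$, $1$ and $-5$, then that candidate wins the vote and loses on average.

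It is natural to expect such disagreements to disappear as $n$ grows. Yang (2007, Section 3.3) stated this as a conjecture:

> "we conjecture that the two CV methods generally share the same status of consistency in selection (i.e., if one is consistent so is the other)."

He suggested that the differences are of second order, and the survey of Arlot and Celisse (2010) reports first-order equivalence on the evidence of his simulations. To our knowledge, the conjecture has remained open.

One line of existing work treats validation sets long enough for a single split to be consistent. In this regime Yang (2007) proved that CV-v is consistent for any number of splits. Zhang, Ding and Yang (2023) and Lei (2025) weakened his conditions. For CV-a, the corresponding result (Zhang, Ding and Yang, 2023, Corollary 1) requires a bounded number of splits.

A second line uses algorithmic stability to control the variance of the averaged validation error (Kale, Kumar and Vassilvitskii, 2011; Kumar et al., 2013; Bayle et al., 2020). These results allow short validation sets, but they do not determine the outcome of a vote. A vote is a discontinuous function of the data, and with short validation sets each vote is close to a fair coin.

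This paper resolves the conjecture. Let $r$ denote the order of the $L_2$ estimation error of the worse procedure. Our contributions are as follows.

1. **Voting can succeed while averaging fails.** Under all of Yang's conditions, CV-a can select the worse procedure with probability tending to one, even when that procedure is worse on every training sample (Theorem 2). If $kr^2\to\infty$ and the normalized loss of the better procedure is uniformly integrable, then CV-a is consistent for any number of splits (Theorem 1).

2. **Averaging can succeed while voting fails.** For stable procedures, we identify the quantity whose sign decides the vote. It is the difference in losses plus an explicit asymmetry term (Theorem 3). This gives a sharp threshold for the validation size (Theorem 4), which we compute for least squares against the Nadaraya–Watson estimator (Theorem 5).

3. **Equivalence is characterized by the noise.** Over this class of stable procedures, the conjecture holds exactly when all odd moments of the noise vanish (Theorem 6). In particular it holds for Gaussian noise, which is the noise used in Yang's simulations.

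Section 2 defines the two rules and the class of procedures. Section 3 compares the rules for long and for short validation sets. Section 4 derives the threshold and the characterization, and Section 5 summarizes. All proofs are in the supplementary materials.

**Notation and Definitions.** Limits are taken as $n=m+k\to\infty$, with $m\to\infty$ and $k\to\infty$. The split is *polynomial* if $k\ge n^{c}$ for some $c>0$. For a function $e$ of the covariate, $\|e\|_q$ is its $L_q(P_X)$ norm. For a random variable $\xi$, let $\|\xi\|_{L_q}=(\mathbb E|\xi|^q)^{1/q}$ and $\xi^\pm=\max(\pm\xi,0)$. We write $\xi_n\succ0$ if $\xi_n$ is positive and bounded away from zero in probability, that is,
$$\lim_{\eta\downarrow0}\ \limsup_n\ \mathbb P(\xi_n\le\eta)=0 .$$
Let $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=-1$ otherwise. The letter $N$ denotes a standard normal variable independent of everything else, and $\Phi$ is its distribution function. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

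## 2 Framework

### 2.1 Two Ways of Combining Splits

The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with
$$Y=f(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\le C .$$
Let $(X_0,\varepsilon_0)$ be an independent copy of $(X,\varepsilon)$. Two procedures $\delta_1,\delta_2$ map a training sample $T$ of size $m$ to estimates $\hat f_1,\hat f_2$, without regard to the order of $T$. Define
$$e_l=\hat f_l-f,\qquad L_l=\|e_l\|_2^2,\qquad g=\hat f_1-\hat f_2,\qquad \Delta=L_2-L_1 .$$
All of these are functions of $T$.

**Definition 1 (Better Procedure).** Procedure $\delta_1$ is *better than $\delta_2$ at rate $r=r_m$* if $L_2=O_p(r^2)$ and $\Delta/r^2\succ0$.

This is equivalent to $\delta_1$ being asymptotically better and $\delta_2$ converging exactly at rate $r$, in the sense of Yang (2007, Definitions 1 and 3).

For a validation set $B\subset\{1,\dots,n\}$ of size $k$, fit both procedures on the remaining data $T_B$. The validation margin in favor of $\delta_1$ is
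$$D_B=\frac1k\sum_{i\in B}\Big\{(Y_i-\hat f_2(X_i))^2-(Y_i-\hat f_1(X_i))^2\Big\}=\frac1k\sum_{i\in B}\Big\{2\varepsilon_ig(X_i)+e_2^2(X_i)-e_1^2(X_i)\Big\}.$$
A *scheme* is a finite list of validation sets, chosen independently of the data. Write $\operatorname{Ave}$ for the average over this list. The two rules use the scores
$$\textbf{Averaging: }\ A=\operatorname{Ave}D_B,\qquad\qquad \textbf{Voting: }\ V=\operatorname{Ave}\operatorname{sgn}(D_B).$$
Each rule selects $\delta_1$ when its score is nonnegative. It is *consistent* if it selects the better procedure with probability tending to one.

We call the following schemes *standard*:

- the exhaustive scheme, consisting of all $\binom nk$ sets, for which Yang formulated the conjecture;
- the $K$-fold scheme with $K=\lfloor n/k\rfloor$ disjoint sets, used once or repeated;
- the Monte Carlo scheme, with at least $n/k$ independent uniformly random sets.

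### 2.2 Regular Pairs of Procedures

For short validation sets we need conditions on the noise and on the procedures.

**Condition (N).** Almost surely, $\mathbb E[|\varepsilon|^q\mid X]\le C_q$ for every $q\ge1$, and $|\mathbb E[e^{it\varepsilon}\mid X]|\le1-c\min(t^2,1)$ for every real $t$.

The second requirement is a uniform version of Cramér's condition. Condition (N) holds whenever $\varepsilon$ is independent of $X$, has a density, and has moments of all orders.

**Definition 2 (Regular Pair).** The pair $(\delta_1,\delta_2)$ is *regular at rate $r$* if there is $c>0$ such that, for all large $m$, we have $m^{-1/2+c}\le r\le m^{-c}$ and the following hold for every $q\ge2$ and $l=1,2$.

- **(R1) Size:** $\|e_l(X_0)\|_{L_q}\le C_qr$, and $\mathbb P\big(\|e_l\|_q>C_qr\ \text{ or }\ \|g\|_2<cr\big)\le C_q/m$.
- **(R2) Stability:** if $\hat f_l'$ is the fit obtained after replacing $k'\le m$ training points by independent copies, then
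$$\|\hat f_l(X_0)-\hat f_l'(X_0)\|_{L_q}\le C_q\,r^2\big(1+m^{-c}\sqrt{k'}\big).$$

One of the two procedures may converge faster than $r$, so a parametric method can be compared with a nonparametric one. The next lemma gives a convenient way to check regularity. The quantity $p$ plays the role of the effective number of parameters.

**Lemma 1.** *Let $m^{-1/2+c}\le r\le m^{-c}$ and $p=mr^2$. For $l=1,2$, suppose there is a function $\psi_l$, which may depend on $m$, such that $\tilde e_l(x)=m^{-1}\sum_{i\le m}\psi_l(x,Z_i)$ satisfies, for all integers $d,q\ge1$,*
$$\sup_x\|e_l(x)-\tilde e_l(x)\|_{L_q}\le C_qr^2,\qquad \sup_x|\mathbb E\psi_l(x,Z)|\le Cr,$$
$$\sup_x\mathbb E|\psi_l(x,Z)|^d+\Big\|\int|\psi_l(x,Z)|^d\,dP_X(x)\Big\|_{L_q}\le C_{d,q}\,p^{d-1}.$$
*Put $\tilde g=\tilde e_1-\tilde e_2$. Then, for $e\in\{e_1,e_2,g\}$ and each integer $d\ge2$,*
$$\int e^d\,dP_X=\mathbb E\int\tilde e^{\,d}\,dP_X+o_p(r^d).$$
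*If also $\liminf\mathbb E\|\tilde g\|_2^2/r^2>0$, the pair is regular at rate $r$.*

## 3 Are Voting and Averaging Equivalent?

For a regular pair, the margin $D_B$ has conditional mean of order $r^2$ and conditional standard deviation of order $r/\sqrt k$. We therefore distinguish long validation sets, for which $kr^2\to\infty$, from short ones.

### 3.1 Long Validation Sets

The results of this subsection require neither Condition (N) nor stability.

**Theorem 1.** *Suppose that $\delta_1$ is better at rate $r$, that $kr^2\to\infty$, and that $\|e_l\|_4^4=o_p(kr^4)$ for $l=1,2$. Then, for every scheme:*

1. *CV-v is consistent.*
2. *CV-a is consistent if the sequence $L_1/r^2$ is uniformly integrable.*

Part 1 is due to Yang (2007), with the weaker condition on $k$ found in Zhang, Ding and Yang (2023) and Lei (2025). Part 2 allows an unbounded number of splits, and it asks for no integrability of the worse procedure. The next theorem shows that its extra condition cannot be dropped.

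**Theorem 2 (Voting Succeeds, Averaging Fails).** *Let $X$ have the mixture law $\frac12\mathcal N(-1,1)+\frac12\mathcal N(5,1)$, let $f=0$, and let $\varepsilon$ be standard normal and independent of $X$. Let $\delta_1$ be the ratio estimator*
$$\hat f_1(x)=\hat\theta\,[x],\qquad\hat\theta=\sum_{i\in T}Y_i\Big/\sum_{i\in T}X_i,$$
*where $[x]$ is the projection of $x$ onto $[-10,10]$. Use the exhaustive scheme with $m=\lfloor n/2\rfloor$.*

1. *If $\delta_2$ is any procedure with $\sup_x|\hat f_2(x)|\le3.8|\hat\theta|+1+\max_{i\in T}|Y_i|$, then CV-a selects $\delta_2$ with probability tending to one.*
2. *For the particular choice $\hat f_2\equiv3.8|\hat\theta|+m^{-1/4}$, we have $L_1<L_2$ on every training sample for which $\hat\theta$ is defined. Moreover $L_1/L_2\to0$ in probability, and CV-v is consistent.*

Part 1 covers every local averaging estimator, including kernel and nearest neighbor rules. The average is controlled by an exponentially small fraction of splits, on which the denominator of $\hat\theta$ nearly vanishes. Voting discards the size of the margin and is unaffected by these splits.

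The pair in part 2 satisfies Conditions 0–3 and the splitting requirements of Yang (2007). Its expected losses are infinite. However, truncating $\hat\theta$ at $\pm4^m$ leaves the proof unchanged and gives $\mathbb EL_1<\mathbb EL_2<\infty$. The conjecture therefore cannot be repaired by defining the better procedure through expected loss.

### 3.2 Short Validation Sets

We begin with a heuristic calculation. Suppose $\hat f_1=f$ and $\hat f_2=f+r$, and let the noise have variance $\sigma^2$ and third moment $\mu_3$. Then $\delta_2$ wins a split exactly when the mean validation noise exceeds $r/2$. This mean has expectation zero, but its median is approximately $-\mu_3/(6\sigma^2k)$ (Haldane, 1942; Hall, 1980). If $\mu_3<0$ and $kr$ is small, $\delta_2$ should win slightly more than half of the splits.

To make this rigorous for fitted procedures, we must show that a vanishing excess of votes outweighs the fluctuation of the total vote. The splits are dependent, since the validation points of one are training points of the others.

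Call an integer $j\ge1$ *admissible* if $\mathbb E[\varepsilon^{2i+1}\mid X]=0$ for all $0\le i<j$. The value $j=1$ is always admissible. Let $M_d=\mathbb E[\{g(X_0)\varepsilon_0\}^d\mid T]$, and define the *voting criterion*
$$\Lambda_j=\Delta+c_j\frac{M_{2j+1}}{(kM_2)^j},\qquad c_j=\frac{(-1)^j}{2^{j-1}\,j!\,(2j+1)},$$
with $0/0=0$. In particular, $\Lambda_1=\Delta-M_3/(3kM_2)$.

**Theorem 3 (What Each Rule Compares).** *Assume Condition (N), and let $j$ be admissible. Suppose that the pair is regular at rate $r$ and that $\delta_1$ is better at rate $r$. For every polynomial split and every standard scheme:*

1. *CV-a is consistent.*
2. *If $\Lambda_j/(r^2+rk^{-j})\succ0$, then CV-v is consistent.*
3. *If $-\Lambda_j/(r^2+rk^{-j})\succ0$, then CV-v selects $\delta_2$ with probability tending to one.*
4. *A single split is consistent if and only if $kr^2\to\infty$.*

Thus averaging follows the sign of $\Delta$, whereas voting follows the sign of $\Lambda_j$. The two criteria differ by a term of order $rk^{-j}$, which can dominate the difference in losses, of order $r^2$. Part 1 uses the stability arguments cited in Section 1, and part 4 is included for comparison. The main content is in parts 2 and 3.

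## 4 Noise Asymmetry Analysis

Theorem 3 reduces the behavior of voting to a comparison of two explicit terms. We now determine how long the validation set must be.

**Theorem 4 (Sharp Threshold for Voting).** *Under the assumptions of Theorem 3, CV-v is consistent whenever $k^jr\to\infty$. Suppose further that $\varepsilon$ is independent of $X$, with variance $\sigma^2$ and moments $\mu_d$, and that in probability*
$$\Delta/r^2\to\Delta_\infty,\qquad\int(g/r)^d\,dP_X\to\gamma_d\quad(d=2,\ 2j+1),$$
*where the limits are constants. Define*
$$\lambda^\star=-\frac{c_j\,\mu_{2j+1}\,\gamma_{2j+1}}{\sigma^{2j}\,\gamma_2^{\,j}\,\Delta_\infty}.$$
*If $\liminf k^jr>\lambda^\star$, then CV-v is consistent. If $\limsup k^jr<\lambda^\star$, then CV-v selects the worse procedure with probability tending to one.*

When $j=1$ and $\lambda^\star>0$, Theorems 3 and 4 give three regimes for polynomial splits.

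| Validation size | Single split | CV-v | CV-a |
|---|---|---|---|
| $\limsup kr<\lambda^\star$ | inconsistent | selects the worse procedure | consistent |
| $\liminf kr>\lambda^\star$ and $kr^2=O(1)$ | inconsistent | consistent | consistent |
| $kr^2\to\infty$ | consistent | consistent | consistent |

The first regime occurs for a classical comparison, between a correct parametric model and a kernel smoother with a rate-optimal bandwidth.

**Theorem 5 (Averaging Succeeds, Voting Fails).** *Let $X$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $\varepsilon$ be independent of $X$ and satisfy Condition (N). Let $f=\theta^\star u$ for a known, twice continuously differentiable function $u\ge1$. Let $\delta_1$ be least squares in the model $\{\theta u:\theta\in\mathbb R\}$. Let $\delta_2$ be the Nadaraya–Watson estimator that averages the responses within distance $h=h_0m^{-1/5}$ of $x$, and returns $0$ if there are none.*

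*Then the pair is regular and $\delta_1$ is better, both at rate $r=m^{-2/5}$. For every admissible $j$, Theorem 4 applies with*
$$\lambda^\star=\frac{c_j\,\mu_{2j+1}\,v_{2j+1}}{\sigma^{2j}\,v_2^{\,j+1}},\qquad v_d=\int_0^1\mathbb E\Big(\frac{h_0^2f''(x)}6+\frac{\sigma N}{\sqrt{2h_0}}\Big)^d dx .$$

For a concrete case, take $h_0=1$, let $1-\varepsilon$ be standard exponential, and let
$$f(x)=u(x)=2-\frac{3}{2\pi^2}\cos2\pi x-\frac3{8\pi^2}\cos4\pi x .$$
Then $\sigma=1$, $\mu_3=-2$, $v_2=3/2$ and $v_3=3/4$, so $\lambda^\star=2/9$ for $j=1$. The vote switches from the wrong answer to the right one at $k=\frac29m^{2/5}$. For $k=\lceil n^{1/3}\rceil$, with probability tending to one, averaging selects least squares and voting selects the kernel smoother. The expected loss of the smoother is larger by a factor of order $n^{1/5}$.

Zero skewness does not remove this effect. It only moves the threshold to the scale $r^{-1/j}$, where $2j+1$ is the order of the first nonzero odd moment. This leads to the following characterization.

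**Theorem 6 (When the Conjecture Holds).** *Fix a noise distribution satisfying Condition (N), with $\varepsilon$ independent of $X$. The following are equivalent.*

1. *For every $P_X$ and $f$, every regular pair in which $\delta_1$ is better at the same rate, every polynomial split and every standard scheme, CV-v is consistent if and only if CV-a is consistent.*
2. *All odd moments of $\varepsilon$ vanish.*

If $\varepsilon$ has a finite moment generating function near zero, the second statement says that $\varepsilon$ is symmetric.

## 5 Summary

Neither direction of Yang's conjecture holds in general. Averaging is sensitive to rare splits with very large margins, which do not affect a vote. Voting is sensitive to the asymmetry of the margin, which does not affect an average. For regular pairs, we obtained the exact validation size at which this asymmetry reverses the decision, and showed that the two rules are equivalent precisely for noise with vanishing odd moments. Our analysis of short validation sets does not cover pairs in which both procedures converge at the parametric rate, subpolynomial $k$, or the boundary case $k^jr\to\lambda^\star$.

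---

# Supplementary Materials

We first collect the notation and the standard inequalities used in the proofs. Lemmas A1–A4 are stated and proved in Section A.2.

1. Put $a=\sqrt k\,r$ and $b=\sqrt k\,(r+k^{-j})$. For a training sample $T$ and a validation sample $B$, define
$$U(T,Z)=\frac{2\varepsilon g(X)+e_2^2(X)-e_1^2(X)}{2r},\qquad W(T,B)=\frac1{\sqrt k}\sum_{i\in B}U(T,Z_i).$$
Then $W(T_B,B)=\sqrt k\,D_B/(2r)$ and $\mathbb E[W\mid T]=\sqrt k\,\Delta/(2r)$. The expected vote is $\omega(T)=\mathbb E[\operatorname{sgn}W\mid T]$.

2. For a regular pair, let $\mathcal G$ be the set of training samples with $\|g\|_2\ge cr$ and $\|e_l\|_{2j+6}\le Cr$ for $l=1,2$. The constants are taken from (R1), so that $\mathbb P(T\notin\mathcal G)=O(1/m)$.

3. Let $q\ge2$. For independent centered variables, Rosenthal's inequality states that
$$\Big\|\sum\zeta_i\Big\|_{L_q}\le C_q\Big\{\Big(\sum\mathbb E\zeta_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\zeta_i|^q\Big)^{1/q}\Big\}.$$
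For martingale differences, Burkholder's inequality gives $\|\sum\zeta_i\|_{L_q}\le C_q(\sum\|\zeta_i\|_{L_q}^2)^{1/2}$. See Hall and Heyde (1980, Chapter 2).

## A.1 Proof of Theorems

### Proof of Theorem 1

**Step 1. One split.** Fix $B$ and define
$$Q_l=\frac1k\sum_{i\in B}e_l^2(X_i),\qquad \nu_l=\frac1{k\sqrt{Q_l}}\sum_{i\in B}\varepsilon_ie_l(X_i),$$
with $\nu_l=0$ if $Q_l=0$. Then
$$D_B=Q_2-Q_1+2\nu_1\sqrt{Q_1}-2\nu_2\sqrt{Q_2}.\tag{A1}$$
Conditioning on $T_B$ and the validation covariates gives $\mathbb E\nu_l^2\le C/k=o(r^2)$. Given $T_B$, the variable $Q_l$ has mean $L_l=O_p(r^2)$ and variance at most $\|e_l\|_4^4/k=o_p(r^4)$. Hence $Q_l=L_l+o_p(r^2)$ and $D_B=\Delta+o_p(r^2)$, so $D_B/r^2\succ0$.

It follows that $\mathbb EV=\mathbb E\operatorname{sgn}D_B\to1$. Since $V\le1$, we have $V\to1$ in probability, which proves part 1.

**Step 2. The negative part of the margin.** The variable $(L_1-Q_1)^+/r^2$ tends to zero in probability and is dominated by the uniformly integrable sequence $L_1/r^2$. Its expectation therefore tends to zero. Since $\mathbb EQ_1=\mathbb EL_1$, we obtain $\mathbb E|Q_1-L_1|=o(r^2)$.

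By (A1), $D_B\ge-2Q_1-\nu_1^2-\nu_2^2$. Because $\mathbb P(D_B<0)\to0$, uniform integrability gives
$$\mathbb ED_B^-\le2\,\mathbb E\big[L_1\mathbb I(D_B<0)\big]+o(r^2)=o(r^2).$$
Lemma A1 now yields $A/r^2\succ0$. ∎

### Proof of Theorem 2

Let $S=B^c$ be the set of training indices and let $\bar X_S$ be the training mean of the covariate. We have $\mathbb EX=2$, $\mathbb EX^2=14$ and $\mathbb E|X-[X]|<10^{-3}$. Since $n/k\to2$, the following hold with probability tending to one:
$$\max_{i\le n}|\varepsilon_i|\le n,\qquad\frac1k\sum_{i\le n}X_i\ge3.97,\qquad\frac1k\sum_{i\le n}|X_i-[X_i]|\le0.02 .$$
We work on this event.

**Step 1. Bounds for all splits.** Let $\|\cdot\|_B$ denote the root mean square over $B$. Since $Y_i=\varepsilon_i$,
$$D_B=\|\varepsilon-\hat f_2\|_B^2-\|\varepsilon-\hat f_1\|_B^2,\qquad\|\varepsilon-\hat f_2\|_B\le3.8|\hat\theta|+3n .$$
If $|\bar X_S|>0.05$, then $|\hat\theta|\le20n$, and so $D_B\le Cn^2$.

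If $|\bar X_S|\le0.05$, then, because $m\le k$, the mean of $[X_i]$ over $B$ is at least $3.97-0.05-0.02=3.9$. Hence $\|\varepsilon-\hat f_1\|_B\ge(3.9|\hat\theta|-n)^+$. This gives $\|\varepsilon-\hat f_1\|_B^2\ge15.21\hat\theta^2-7.8n|\hat\theta|$, and therefore
$$D_B\le-0.77\hat\theta^2+30.6\,n|\hat\theta|+9n^2\le-\tfrac12\hat\theta^2+Cn^2.\tag{A2}$$

**Step 2. One extreme split.** By Lemma A4, with probability tending to one there is a set $S^\star$ of size $m$ with $|\sum_{S^\star}X_i|\le\sqrt n\,2^{-0.6n}$. Choose it as a function of the covariates alone. Given the covariates, $\sum_{S^\star}Y_i$ is $\mathcal N(0,m)$, so its absolute value exceeds $1$ with probability tending to one. On this split, $\hat\theta^2\ge2^{1.2n}/n$ and (A2) applies.

There are at most $2^n$ splits, and each has $D_B\le Cn^2$. Thus, with probability tending to one,
$$A\le Cn^2-2^{0.2n}/(2n)<0 .$$
This proves part 1.

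**Step 3. Voting.** For the procedure in part 2,
$$L_1\le14\hat\theta^2<(3.8|\hat\theta|+m^{-1/4})^2=L_2 .$$
Since $\hat\theta=O_p(m^{-1/2})$, taking $r=m^{-1/4}$ gives $L_1/r^2\to0$ and $L_2/r^2\to1$ in probability. Also $\sup_x|e_l(x)|=O_p(r)$ and $kr^2\to\infty$. Part 1 of Theorem 1 applies. ∎

### Proof of Theorem 3

By passing to subsequences, we may assume that either $a\to\infty$ or $a$ is bounded. On $\mathcal G$, Lemma A3 gives $cr^2\le M_2\le Cr^2$, and Condition (N) gives $|M_{2j+1}|\le Cr^{2j+1}$. Hence
$$|\Delta|\le Cr^2\quad\text{and}\quad|\Lambda_j-\Delta|\le Crk^{-j}\qquad\text{on }\mathcal G.\tag{A3}$$

Suppose $a\to\infty$. By (R1), all conditions of Theorem 1 hold, so both rules and the single split are consistent. Since $kr\to\infty$, (A3) gives $\Lambda_j/(r^2+rk^{-j})\succ0$, so the hypothesis of part 3 cannot hold. This settles the first case.

From now on $a$ is bounded, and hence so is $b$. With $K=\lfloor n/k\rfloor$, the bound $mr^2\ge m^{2c}$ and the polynomial split give
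$$1/K=o(a^2),\qquad1/m=o(a^2),\qquad e^{-ck}=O(1/m).\tag{A4}$$
In particular, $K\to\infty$.

**Step 1. Replacing one block of training data.** Use the notation of Lemma A2, and put $W_i=W(T_i,B_i)$ and $W_i^0=W(T_0,B_i)$ for $i=1,2$. The samples $T_i$ and $T_0$ differ in $k$ points, and $B_i$ is independent of both. Let $\zeta=r^2(1+m^{-c}\sqrt k)$. Since the split is polynomial, $\zeta/r\le Cm^{-\kappa}a$ for some $\kappa>0$.

For an independent observation $Z$, (R1), (R2), Condition (N) and the Cauchy–Schwarz inequality give
$$\|U(T_i,Z)-U(T_0,Z)\|_{L_q}\le C_q\zeta/r,\qquad\|\Delta(T_i)-\Delta(T_0)\|_{L_q}\le C_q\zeta r .$$
The conditional mean of $W_i-W_i^0$ given $(T_i,T_0)$ therefore has $L_q$ norm at most $C_q\sqrt k\,\zeta=C_qa\zeta/r$. By Burkholder's inequality, its centered part has $L_q$ norm at most $C_q\zeta/r$. Consequently, for every $q\ge2$,
$$\|W_i-W_i^0\|_{L_q}\le C_qm^{-\kappa}a.\tag{A5}$$

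**Step 2. Averaging.** Apply Lemma A2 to $\xi=W-\mathbb E[W\mid T]$. By (R1), $\mathbb E\xi^2\le C$. By (A5), $\|\xi_i-\xi_i^0\|_{L_2}=o(a)$. Together with (A4), this gives $\operatorname{Ave}\xi=o_p(a)$. Multiplying by $2r/\sqrt k$, we obtain
$$A=\operatorname{Ave}\Delta(T_B)+o_p(r^2).$$
The sequence $\Delta/r^2$ is bounded in $L_2$ and satisfies $\Delta/r^2\succ0$, so $\mathbb E(\Delta/r^2)^-\to0$. Lemma A1 gives $A/r^2\succ0$, which proves part 1.

**Step 3. Fluctuation of the vote.** Now take $\xi=\operatorname{sgn}W-\omega(T)$. We must bound the probability that the replacement in Step 1 changes both votes at once. Put $\eta=m^{-\kappa/2}a$, and define
$$F_i=\mathbb I(|W_i^0|\le\eta),\qquad\pi=\mathbb E[F_i\mid T_0],\qquad E_i=\{|W_i-W_i^0|>\eta\}.$$
By (A5) with $q\ge2/\kappa$, we have $\mathbb P(E_i)=O(1/m)$. Outside $E_i$, the signs of $W_i$ and $W_i^0$ can differ only if $F_i=1$. Therefore
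$$|\xi_i-\xi_i^0|\le2(F_i+\pi)+2\big\{\mathbb I(E_i)+\mathbb P(E_i\mid T_i,T_0)\big\}.$$
Given $T_0$, the indicators $F_1$ and $F_2$ are independent with common mean $\pi$. All terms in the last display are bounded, so
$$\mathbb E\big|(\xi_1-\xi_1^0)(\xi_2-\xi_2^0)\big|\le16\,\mathbb E\pi^2+C/m .$$
By Lemma A3, $\pi\le C(\eta+e^{-ck})$ when $T_0\in\mathcal G$. By (A4), the right side is therefore $O(\eta^2+1/m)=o(a^2)$. Since $|\xi|\le2$, Lemma A2 gives
$$V=\operatorname{Ave}\omega(T_B)+o_p(a).\tag{A6}$$

**Step 4. Direction of the vote.** By Lemma A3, uniformly on $\mathcal G$,
$$\omega(T)=2\Phi(bx_T)-1+o(b),\qquad x_T=\frac{\Lambda_j}{r^2+rk^{-j}}\cdot\frac r{2\sqrt{M_2}}.$$
On $\mathcal G$, the first factor of $x_T$ is bounded by (A3), and the second lies between positive constants. Since $b$ is bounded, $\{2\Phi(bx_T)-1\}/b$ equals $x_T$ times a factor lying between positive constants. In particular, $\omega/b$ is bounded on $\mathcal G$. Moreover,
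$$\mathbb E\big[|\omega/b|\,\mathbb I(T\notin\mathcal G)\big]\le C/(mb)\to0 .$$

Under the hypothesis of part 2, it follows that $\omega/b\succ0$ and $\mathbb E(\omega/b)^-\to0$. Lemma A1, (A6) and $a\le b$ give $V/b\succ0$. Under the hypothesis of part 3, the same argument gives $-V/b\succ0$.

Finally, $bx_T$ is bounded on $\mathcal G$, so $\limsup\mathbb E\omega(T)<1$. A single split is thus inconsistent when $a$ is bounded, which completes part 4. ∎

### Proof of Theorem 4

If $k^jr\to\infty$, then (A3) gives $\Lambda_j/(r^2+rk^{-j})=\Delta/r^2+o_p(1)$, and part 2 of Theorem 3 applies.

Under the further assumptions, $M_d=\mu_d\int g^d\,dP_X$. We have $\Delta_\infty>0$ by Definition 1 and $\gamma_2>0$ by (R1). Hence
$$\Lambda_j=r^2\{\Delta_\infty+o_p(1)\}-rk^{-j}\{\lambda^\star\Delta_\infty+o_p(1)\},$$
and so
$$\frac{\Lambda_j}{r^2+rk^{-j}}=\Delta_\infty\frac{k^jr-\lambda^\star}{k^jr+1}+o_p(1).$$
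The two conclusions follow from parts 2 and 3 of Theorem 3. ∎

### Proof of Theorem 5

We apply Lemma 1 with $r=m^{-2/5}$ and $p=m^{1/5}$.

**Step 1. Least squares.** Take $\psi_1(x,Z)=u(x)u(X)\varepsilon/\mathbb Eu^2(X)$. It has mean zero and satisfies $|\psi_1|\le C|\varepsilon|$, so the moment conditions hold. Also
$$e_1(x)-\tilde e_1(x)=u(x)\Big\{\frac1m\sum_iu(X_i)\varepsilon_i\Big\}\Big\{\frac1{m^{-1}\sum_iu^2(X_i)}-\frac1{\mathbb Eu^2(X)}\Big\}.$$
Both denominators in the last factor are at least $1$. By Rosenthal's inequality, each expression in braces is $O(m^{-1/2})$ in every $L_q$. Hence the remainder is $O(1/m)=O(r^2)$, and $\tilde e_1(x)=O(m^{-1/2})=o(r)$, in every $L_q$ and uniformly in $x$.

**Step 2. The kernel smoother.** With $|\cdot|$ denoting distance on the circle, take
$$\psi_2(x,Z)=\frac{\mathbb I(|X-x|\le h)\,\{Y-f(x)\}}{2h}.$$
Taylor's theorem gives $\mathbb E\psi_2(x,Z)=h^2f''(x)/6+o(h^2)$ uniformly in $x$, and $h^2=h_0^2r$. We also have
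$$\mathbb E|\psi_2(x,Z)|^d\le C_dh^{1-d},\qquad\int|\psi_2(x,Z)|^d\,dx\le(2h)^{1-d}\big(|\varepsilon|+2\|f\|_\infty\big)^d .$$
Since $1/h=p/h_0$, the moment conditions hold. Rosenthal's inequality then gives $\|\tilde e_2(x)\|_{L_q}\le C_qr$.

Let $n_x$ be the number of training points within distance $h$ of $x$. It is binomial with mean $\nu=2mh=2h_0r^{-2}$. When $n_x\ge1$, we have $e_2(x)=\tilde e_2(x)\,\nu/n_x$. There are two cases.

- If $n_x\ge\nu/2$, then $|e_2-\tilde e_2|\le2|\tilde e_2|\,|n_x-\nu|/\nu$. The $L_q$ norm of this bound is $O(r\nu^{-1/2})=O(r^2)$.
- The event $n_x<\nu/2$ has probability at most $e^{-\nu/8}$, and on it $|e_2-\tilde e_2|\le(\nu+1)|\tilde e_2|+\|f\|_\infty$. By the Cauchy–Schwarz inequality, its contribution is $o(r^2)$.

This verifies the remainder condition.

**Step 3. The limits.** For each $x$, the variable $\tilde e_2(x)/r$ is a sum of i.i.d. terms. Its mean tends to $h_0^2f''(x)/6$ and its variance tends to $\sigma^2/(2h_0)$. The third absolute moments of the terms sum to $O(p^2/(m^2r^3))=O(r)$. By Lyapunov's theorem, $\tilde e_2(x)/r$ converges in law to the normal variable in the definition of $v_d$.

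All moments of $\tilde e_2(x)/r$ are bounded uniformly in $x$ and $m$. Hence its moments converge, and the limits may be integrated over $x$. By Step 1 and Lemma 1, in probability,
$$L_1/r^2\to0,\qquad L_2/r^2\to v_2,\qquad\int(g/r)^d\,dx\to(-1)^dv_d\quad(d\ge2).$$
Since $\mathbb E\|\tilde g\|_2^2/r^2\to v_2>0$, the pair is regular. The limits also show that $\delta_1$ is better, with $\Delta_\infty=\gamma_2=v_2$ and $\gamma_{2j+1}=-v_{2j+1}$. Substituting into Theorem 4 gives the stated $\lambda^\star$. ∎

### Proof of Theorem 6

By Theorem 3, CV-a is consistent in every setting covered by statement 1.

Suppose all odd moments vanish, so that every $j$ is admissible. If $k\ge n^c$, choose $j\ge1/c$. Then $k^jr\to\infty$, and CV-v is consistent by Theorem 4.

Conversely, let $\mu_{2j+1}$ be the first nonzero odd moment. In Theorem 5, take $h_0=1$ and
$$f(x)=u(x)=1+|t|-t\Big(\frac3{2\pi^2}\cos2\pi x+\frac3{8\pi^2}\cos4\pi x\Big),\qquad t\in\mathbb R .$$
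Then $f''(x)/6=t(\cos2\pi x+\cos4\pi x)$. Thus $v_{2j+1}$ is a polynomial in $t$, and the coefficient of its highest power $t^{2j+1}$ is
$$\int_0^1(\cos2\pi x+\cos4\pi x)^{2j+1}dx .$$
This integral equals $2^{-2j-1}$ times the number of sequences in $\{\pm1,\pm2\}^{2j+1}$ with sum zero. It is positive, because $(1,1,-2)$ followed by $j-1$ pairs $(1,-1)$ is such a sequence.

Hence $v_{2j+1}$ takes both signs, and some $t$ gives $\lambda^\star>0$. For $k=\lceil n^{1/(5j)}\rceil$ we have $k^jr\to0$. By Theorem 4, CV-v is inconsistent. ∎

## A.2 Proof of Lemmas

### Proof of Lemma 1

The hypotheses also hold for $g$, with $\psi=\psi_1-\psi_2$. Let $e\in\{e_1,e_2,g\}$, with corresponding function $\psi$, and let $q\ge2$. By Rosenthal's inequality,
$$\sup_x\|\tilde e(x)\|_{L_q}\le C_q\big\{r+(p/m)^{1/2}+(p/m)^{1-1/q}\big\}\le C_qr .$$
The same bound holds for $e(x)$, which gives the first half of (R1). It also holds for $\tilde e_{-i}(x)=\tilde e(x)-\psi(x,Z_i)/m$.

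Again by Rosenthal's inequality, replacing $k'$ points changes $\tilde e(x)$ in $L_q$ by at most
$$\frac{C_q}m\big\{(k'p)^{1/2}+(k'p^{q-1})^{1/q}\big\}\le C_qr^2\big(1+\sqrt{k'/p}\big).$$
Adding the two remainders of order $r^2$, and using $p\ge m^{2c}$, proves (R2).

Next let $F=\int\tilde e^{\,d}dP_X$ and $F_{-i}=\int\tilde e_{-i}^{\,d}dP_X$. Then
$$|F-F_{-i}|\le C\int\Big\{\frac{|\tilde e_{-i}(x)|^{d-1}|\psi(x,Z_i)|}m+\frac{|\psi(x,Z_i)|^d}{m^d}\Big\}dP_X(x).$$
Since $\tilde e_{-i}$ is independent of $Z_i$, Minkowski's inequality, applied conditionally on $Z_i$, bounds the first term in $L_q$ by $Cr^{d-1}/m$. The second is at most $Cp^{d-1}/m^d\le Cr^{d-1}/m$ in $L_q$.

Because $F_{-i}$ does not involve $Z_i$, the $i$-th Doob martingale difference of $F$ has $L_q$ norm at most $2\|F-F_{-i}\|_{L_q}$. Burkholder's inequality gives $\|F-\mathbb EF\|_{L_q}\le Cr^d/\sqrt p$. By Hölder's inequality, $\|\int e^ddP_X-F\|_{L_q}\le Cr^{d+1}$. Therefore
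$$\Big\|\int e^d\,dP_X-\mathbb EF\Big\|_{L_q}\le C_{d,q}\,m^{-c}r^d\qquad\text{for every }q\ge2 .$$
This proves the stated expansion. Finally, apply Markov's inequality with $q\ge1/c$, first to $e=e_l$ with even $d$, and then to $e=g$ with $d=2$. This gives the second half of (R1). ∎

**Lemma A1.** *Let $\xi_B$ be the same function of $(T_B,(Z_i)_{i\in B})$ for every $B$. If $\xi_B\succ0$ and $\mathbb E\xi_B^-\to0$, then $\operatorname{Ave}\xi_B\succ0$ for every scheme.*

**Proof.** Given the scheme, all $\xi_B$ have the same law. By Markov's inequality, with probability at least $1-2\,\mathbb P(\xi_B\le\eta)$, at least half of the splits have $\xi_B>\eta$. On this event, $\operatorname{Ave}\xi_B\ge\eta/2-\operatorname{Ave}\xi_B^-$. The last term tends to zero in probability. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

The next lemma is a form of the replacement argument of Kale, Kumar and Vassilvitskii (2011) and Kumar et al. (2013).

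**Lemma A2.** *Let $K=\lfloor n/k\rfloor\ge2$. Let $\xi(T,B)$ be square integrable and invariant to the order within each of its two samples, with $\mathbb E[\xi(T,B)\mid T]=0$. Let $R,B_0,B_1,B_2$ be independent samples of sizes $n-2k,k,k,k$. Put*
$$T_0=R\cup B_0,\quad T_1=R\cup B_2,\quad T_2=R\cup B_1,\qquad\xi_i=\xi(T_i,B_i),\quad\xi_i^0=\xi(T_0,B_i)\quad(i=1,2).$$
*Then, for every standard scheme,*
$$\mathbb E(\operatorname{Ave}\xi)^2\le\frac{2\,\mathbb E\xi^2}K+\big|\mathbb E(\xi_1-\xi_1^0)(\xi_2-\xi_2^0)\big| .$$

**Proof.** The variable $\xi_1^0$ is a function of $(R,B_0,B_1)$. Given these samples, both $\xi_2$ and $\xi_2^0$ have mean zero. Thus $\mathbb E\xi_1^0\xi_2=\mathbb E\xi_1^0\xi_2^0=0$, and by symmetry $\mathbb E\xi_1\xi_2^0=0$. It follows that
$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1^0)(\xi_2-\xi_2^0).$$

An average over $K$ disjoint validation sets has second moment $K^{-1}\mathbb E\xi^2+(1-K^{-1})\mathbb E\xi_1\xi_2$. The repeated and exhaustive averages are convex combinations of such averages, so by Jensen's inequality their second moments are no larger. Given the data, the Monte Carlo average has the exhaustive average as its mean. Its conditional variance has expectation at most $\mathbb E\xi^2/K$. ∎

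The following lemma is an Edgeworth-type expansion at the origin. Its error is small relative to $b$, which may itself be much smaller than $k^{-1/2}$.

**Lemma A3.** *Under the assumptions of Theorem 3, the following hold uniformly over $T\in\mathcal G$.*

1. *$cr^2\le M_2\le Cr^2$, and $\mathbb P(|W|\le\eta\mid T)\le C(\eta+e^{-ck})$ for every $\eta>0$.*
2. *If $a$ is bounded, then $\omega(T)=2\Phi\big(\sqrt k\,\Lambda_j/(2\sqrt{M_2})\big)-1+o(b)$.*

**Proof.** All expectations are conditional on $T\in\mathcal G$. Put $\gamma=g/r$ and write $U=U_0+U_1$, where
$$U_0=\varepsilon\gamma(X),\qquad U_1=\frac{e_2^2(X)-e_1^2(X)}{2r}.$$
Then $\|U_0\|_{L_{2j+3}}\le C$ and $\|U_1\|_{L_4}\le Cr$. Let $s^2=\mathbb EU_0^2=M_2/r^2$. Condition (N), for small $t$, implies $\mathbb E[\varepsilon^2\mid X]\ge c$. Hence $c\le s^2\le C$.

Let $\varphi$ be the characteristic function of $U$. That of $W$ is $\varphi_W(t)=\varphi(t/\sqrt k)^k$.

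**Step 1. Anti-concentration.** Since $\|\gamma\|_2\ge c$ and $\|\gamma\|_4\le C$, the Paley–Zygmund inequality gives $\mathbb P(|\gamma(X)|\ge c)\ge c$. Conditioning on $X$ and using Condition (N), we obtain
$$|\varphi(t)|\le1-c\,\mathbb E\min\{t^2\gamma^2(X),1\}\le1-c\min(t^2,1).$$
Therefore
$$|\varphi_W(t)|\le e^{-c\min(t^2,k)}.\tag{A7}$$
It follows that
$$\mathbb P(|W|\le\eta)\le e^{1/2}\,\mathbb Ee^{-W^2/(2\eta^2)}=e^{1/2}\,\mathbb E\varphi_W(N/\eta)\le C(\eta+e^{-ck}),$$
which proves part 1.

**Step 2. Modulus and argument of $\varphi$.** Integrating $|\cos z-1|\le z^2/2$ gives
$$|\sin(x+y)-\sin x-y|\le|y|(|x|+|y|)^2/2.\tag{A8}$$
Since $j$ is admissible, the odd moments of $U_0$ of order below $2j+1$ vanish. Put $\chi=(-1)^j\mathbb EU_0^{2j+1}/(2j+1)!$. By (A8) and Taylor's theorem, for $0\le t\le1$,
$$\operatorname{Im}\varphi(t)=t\,\mathbb EU_1+\chi t^{2j+1}+O(rt^3+t^{2j+3}),\qquad\operatorname{Re}\varphi(t)=1-\tfrac12s^2t^2+O(rt^2+t^4).$$
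Choose a constant $t_0\le1$ such that $\operatorname{Re}\varphi\ge1/2$ on $[0,t_0]$. On this interval, $\arg\varphi=\operatorname{Im}\varphi\cdot\{1+O(t^2)\}$, so $\arg\varphi$ has the same expansion as $\operatorname{Im}\varphi$. Also $\log|\varphi(t)|=-s^2t^2/2+O(rt^2+t^4)$.

Put $\alpha=\sqrt k\,\mathbb EU_1=\sqrt k\,\Delta/(2r)$ and $\beta=\chi k^{1/2-j}$. Then $|\alpha|+|\beta|\le Cb$ and $\beta\to0$. For $0\le t\le t_0\sqrt k$, the expansions above and (A7) give
$$k\arg\varphi(t/\sqrt k)=\alpha t+\beta t^{2j+1}+O\big(bk^{-1}(t^3+t^{2j+3})\big),$$
$$\big||\varphi_W(t)|-e^{-s^2t^2/2}\big|\le C(rt^2+t^4/k)\,e^{-ct^2}.$$
Consequently, on this range,
$$\big|\operatorname{Im}\varphi_W(t)-e^{-s^2t^2/2}\sin(\alpha t+\beta t^{2j+1})\big|\le Cb\,(r+k^{-1})\,t(1+t)^{2j+4}e^{-ct^2}.\tag{A9}$$

**Step 3. Inversion.** Let $\tau=1/m$. By part 1 and $b\ge m^{-1/2}$,
$$|\omega(T)-\mathbb E\operatorname{sgn}(W+\tau N)|\le2\,\mathbb P(|W|\le\tau|N|)\le C(\tau+e^{-ck})=o(b).$$
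For all real $w$ and $v>0$,
$$2\Phi(w/v)-1=\frac2\pi\int_0^\infty\sin(tw)\,e^{-v^2t^2/2}\,\frac{dt}t.\tag{A10}$$
By Fubini's theorem,
$$\mathbb E\operatorname{sgn}(W+\tau N)=\frac2\pi\int_0^\infty\operatorname{Im}\varphi_W(t)\,e^{-\tau^2t^2/2}\,\frac{dt}t .$$
By (A7), the range $t>t_0\sqrt k$ contributes $O(e^{-ck}\log m)=o(b)$. On the remaining range we apply (A9). Removing the factor $e^{-\tau^2t^2/2}$ then costs $O(\tau^2b)$, and extending the integral to infinity costs $O(e^{-ck})$. Hence
$$\omega(T)=\frac2\pi\int_0^\infty e^{-s^2t^2/2}\sin(\alpha t+\beta t^{2j+1})\,\frac{dt}t+o(b).$$

**Step 4. Evaluating the integral.** Let $\beta'=(2j-1)!!\,\beta/s^{2j}$. The formula for Gaussian moments gives
$$\int_0^\infty e^{-s^2t^2/2}(\beta t^{2j}-\beta')\,dt=0 .$$
Apply (A8) with $x=(\alpha+\beta')t$ and $y=\beta t^{2j+1}-\beta't$. The term $y$ integrates to zero, and the remainder contributes $O(|\beta|b^2)=o(b)$. By (A10),
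$$\omega(T)=2\Phi\big((\alpha+\beta')/s\big)-1+o(b).$$
Since $(2j-1)!!/(2j+1)!=1/\{2^jj!(2j+1)\}$, we have
$$\beta'=\frac{\sqrt k}{2r}\,c_j\frac{M_{2j+1}}{(kM_2)^j},\qquad\text{and so}\qquad\frac{\alpha+\beta'}s=\frac{\sqrt k\,\Lambda_j}{2\sqrt{M_2}}.$$
This proves part 2. ∎

The last lemma uses the second moment method for random subset sums, as in Karmarkar et al. (1986).

**Lemma A4.** *In the setting of Theorem 2, with probability tending to one there is a set $S$ of size $m$ with $|\sum_{i\in S}X_i|\le\sqrt n\,2^{-0.6n}$.*

**Proof.** Write $X_i=s_i+G_i$, where $s_i$ is uniform on $\{-1,5\}$ and $G=(G_i)$ is an independent standard normal vector. Let $I_+=\{i:s_i=5\}$ and let $I_-$ be its complement, with sizes $n_\pm$. We condition on $(s_i)$ and assume $|n_\pm-n/2|\le n^{2/3}$, which holds with probability tending to one.

**Step 1. A large family of candidates.** Put $m_+=\lfloor m/6\rfloor$, $m_-=m-m_+$ and $\pi_\pm=m_\pm/n_\pm$. Then $\pi_+\to1/6$ and $\pi_-\to5/6$. Let $\mathcal F$ be the family of sets $S$ with $|S\cap I_\pm|=m_\pm$. The binary entropy of $1/6$ exceeds $0.64$, so Stirling's formula gives $|\mathcal F|\ge2^{0.64n}$ for large $n$.

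For $S\in\mathcal F$, let $z_S=\mathbf 1_S-\pi_+\mathbf 1_{I_+}-\pi_-\mathbf 1_{I_-}$. These vectors are orthogonal to $\mathbf 1_{I_+}$ and $\mathbf 1_{I_-}$. They have the common squared length
$$w^2=\sum_\pm n_\pm\pi_\pm(1-\pi_\pm)\in[cn,\,n/4].$$
With $\Gamma_S=\langle z_S,G\rangle/w$, we have
$$\sum_{i\in S}X_i=w(\Gamma_S-y),\qquad y=-\frac1w\Big(6m_+-m+\pi_+\sum_{I_+}G_i+\pi_-\sum_{I_-}G_i\Big).$$
The variables $\Gamma_S$ are jointly normal with mean zero and unit variance. By orthogonality they are independent of $y$, and $y=O_p(1)$.

Let $\eta=2^{-0.6n}$ and $J=\#\{S\in\mathcal F:|\Gamma_S-y|\le\eta\}$. It suffices to show that $\mathbb P(J\ge1)\to1$, uniformly over fixed $y$ in any bounded interval.

**Step 2. Correlations.** Let $\rho=\langle z_S,z_{S'}\rangle/w^2$. If $S\ne S'$, then $1-\rho=|z_S-z_{S'}|^2/(2w^2)\ge4/n$. For large $n$, every coordinate of $z_S+z_{S'}$ has absolute value at least $1/4$, so $1+\rho\ge1/8$. The joint density of $(\Gamma_S,\Gamma_{S'})$ is therefore at most $C\sqrt n$.

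If $S$ and $S'$ are drawn independently and uniformly from $\mathcal F$, then $w^2\rho$ is a sum of two independent centered hypergeometric variables. Hence $\mathbb E\rho^2\le C/n$. The fraction of pairs with $|\rho|>n^{-1/8}$ is thus $O(n^{-3/4})$.

**Step 3. The second moment.** Let $q_n=2\eta\,\Phi'(y)$. Then $\mathbb EJ=(1+o(1))\,|\mathcal F|\,q_n\to\infty$. A pair with $|\rho|\le n^{-1/8}$ contributes $(1+o(1))q_n^2$ to $\mathbb EJ^2$, uniformly over such pairs. Any other pair of distinct sets contributes at most $C\sqrt n\,q_n^2$. Therefore
$$\mathbb EJ^2\le\mathbb EJ+(\mathbb EJ)^2\big\{1+o(1)+O(n^{-1/4})\big\}.$$
It follows that $\mathbb P(J\ge1)\ge(\mathbb EJ)^2/\mathbb EJ^2\to1$. ∎
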